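# Sharp Gain and Lag Limits of Deadbeat Parking by Static Feedback for the Dubins Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deadbeat parking steers a constant-speed vehicle to a target pose in finite time, with gains that grow as the distance $\rho$ shrinks. This paper determines, for static feedback of the pose, how small the heading gain can be and what a steering lag costs. Without lag, we find the least heading gain for every $C^1$ nondecreasing envelope imposed on the steering. The lower bound holds on almost every trajectory that a $C^1$ feedback parks within the envelope, and an explicit half-global law attains it. At unit speed, the least gain for bounded steering is $3/\rho$, and infinitely smooth arrival does not need a gain of order $1/\rho^2$. With a first-order lag $\tau>0$, no locally Lipschitz pose feedback reaches the target with bounded turn rate, except from a null set of initial states. Under a turn-rate bound, position and heading tolerances $r\le\eta$ met by time $T$ from a set of given volume satisfy $r\eta\gtrsim e^{-T/\tau}$. This order is attained near the approach axis when $\tau$ is known. Exact parking with lag forces $\rho^2$ times the command to be unbounded on almost every parked trajectory. Any rate of divergence suffices: one smooth law then parks half-globally for every unknown $\tau>0$.

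## I. Introduction

The Dubins vehicle [4] moves forward at constant speed and is controlled by steering alone. In polar coordinates, long used for unicycle feedback [2], its distance to a target can serve as a clock. Krstić, Kim, and Todorovski [6] use this clock to achieve *deadbeat parking*, that is, arrival at a given position and heading in finite time. Their laws are static functions of the pose. They are *half-global*: they work whenever the initial heading is less than $90^\circ$ from the line of sight. The steering stays bounded although the gains grow like $1/\rho$ or faster, and [6] remarks that smooth arrival requires a gain of order at least $1/\rho^2$.

Later work obtains similar laws by forwarding [8], treats global pursuit with actuated speed [15], and extends polar designs to cars and ships [14], [7]. These results are constructions, and they leave open what the best possible law can do. For prescribed-time regulation in general, Abdel Aal et al. [1] show that a closed-loop rate bound with finite integral $\mathcal B$ leaves an accuracy floor $e^{-\mathcal B}$. The bounds below constrain either a single partial derivative of the feedback or no gain at all.

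The effect of lag has been studied in missile guidance for particular linear laws. Lee et al. [9] solve a linearized impact-angle law with first-order lag and find that the command and the acceleration tend to diverge at the target. Gurfil et al. [5] obtain zero miss from proportional navigation by making the guidance dynamics biproper. Optimal laws compensate for lag by feeding back the autopilot state [12], and delayed measurements can give finite-time output feedback for linear plants [16]. We ask whether any memoryless function of the pose, however nonlinear or singular at the target, can do without such information.

We prove three pairs of matching bounds.

1. **No lag.** We find the least heading gain of a $C^1$ feedback for each nondecreasing steering envelope (Theorems 1 and 2). The first law of [6], with equal design parameters, is optimal for its decay rate. The order $1/\rho^2$ is not needed for smooth arrival (Theorem 3).
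2. **Lag and bounded turn rate.** For locally Lipschitz feedback, exact arrival fails almost everywhere. The best product of position and heading tolerances has order $e^{-T/\tau}$, attained near the approach axis for known $\tau$ (Theorems 4 and 5).
3. **Lag and unbounded turn rate.** Exact half-global parking is possible again, even for unknown $\tau$. The threshold for the size of the command is $1/\rho^2$ (Theorems 6 and 7).

The lower bounds rest on Liouville's formula. This tool is classical: it underlies the improbability of collisions in celestial mechanics [13] and Rantzer's density criterion [11]. The related trace obstruction is familiar from stabilization by time-varying output feedback [3], [10]. What is new here, to our knowledge, is the resulting limits on parking and the laws that attain them.

## II. Tracking Volume Along the Approach

Time is scaled so that the speed is $1$. With position $(x,y)=-\rho(\cos\delta,\sin\delta)$ and heading $\theta=\delta-\gamma$, the model $\dot x=\cos\theta$, $\dot y=\sin\theta$, $\dot\theta=\omega$ becomes

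$$
\dot\rho=-\cos\gamma,\qquad \dot\delta=\frac{\sin\gamma}{\rho},\qquad \dot\gamma=\frac{\sin\gamma}{\rho}-\omega . \tag{1}
$$

The angles are real numbers, and feedbacks are defined on open subsets of $\{\rho>0\}\times\mathbb R^2$. This includes feedbacks that are periodic in the angles.

Without lag, $\omega=\omega(\rho,\delta,\gamma)$, and the *heading gain* is

$$
g=\frac{\partial\omega}{\partial\gamma}. \tag{2}
$$

With a lag $\tau>0$, the turn rate is a fourth state, driven by a command $u$:

$$
\tau\dot\omega=-\omega+u(\rho,\delta,\gamma). \tag{3}
$$

Let $z$ denote the state and $[0,T)$ the maximal interval of existence. A trajectory *parks* if $T<\infty$ and $(\rho,\delta,\gamma)\to0$ as $t\to T$. A law parks *half-globally* if this happens for all $\rho_0>0$, $\delta_0\in\mathbb R$, and $|\gamma_0|<\pi/2$.

If $\rho\to0$ in finite time and $\theta\to\theta_T$, then $(x,y)=-\int_t^T(\cos\theta,\sin\theta)\,ds$ shows that

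$$
\delta\to\theta_T \pmod{2\pi},\qquad \gamma\to0\pmod{2\pi}. \tag{4}
$$

Hence every arrival at the Cartesian target pose is parking, up to shifts of the angles by multiples of $2\pi$. The lower bounds are unaffected by such shifts.

Volume means $d\mathrm{vol}=dx\,dy\,d\theta=\rho\,d\rho\,d\delta\,d\theta$, multiplied by $d\omega$ when there is lag. Null sets must be excepted from the lower bounds, since a vehicle that starts on the approach axis and points at the target needs no steering.

Two lemmas are used throughout. The first limits the time that trajectories can spend in small sets. The second supplies well-behaved gains of arbitrarily slow growth.

**Lemma 1.** *Consider either (1) with a $C^1$ feedback and $J(t)=\exp(-\int_0^t g\,ds)$, or (1), (3) with locally Lipschitz $u$ and $J(t)=e^{-t/\tau}$. For every Borel function $\psi\ge0$ and every $t\ge0$,*

$$
\int_{\{T>t\}}\psi(z(t))J(t)\,d\mathrm{vol}(z_0)\le\int\psi\,d\mathrm{vol}. \tag{5}
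$$

*If $T\le\bar T$ on a Borel set $E$ and $\psi_j\ge0$ are Borel functions, then*

$$
\int_E\liminf_{j\to\infty}\int_0^T\psi_j(z(t))J(t)\,dt\;d\mathrm{vol}(z_0)\le\bar T\sup_j\int\psi_j\,d\mathrm{vol}. \tag{6}
$$

*Proof.* See the Appendix.

**Lemma 2.** *Let $G(\ell)\to\infty$ as $\ell\to\infty$. There is a smooth nondecreasing $m:\mathbb R\to[0,\infty)$ such that:*

- *$m=0$ for $\ell\le0$, $m'>0$ for $\ell\ge1$, and $m\le G$ for large $\ell$;*
- *each derivative of $m$ of positive order is bounded;*
- *$m\to\infty$, $m'\to0$, and $m''/m'\to0$ as $\ell\to\infty$.*

*Proof.* See the Appendix.

## III. The Least Gain for Deadbeat Parking

A *steering envelope* is a $C^1$ nondecreasing function $w:(0,\infty)\to(0,\infty)$. Define

$$
W_1(\rho)=\int_0^\rho w,\qquad W_2(\rho)=\int_0^\rho W_1,\qquad A=W_1W_2,
$$

$$
\lambda=\frac{W_1}{W_2},\qquad k=\frac{A'}{A}=\frac{w}{W_1}+\lambda . \tag{7}
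$$

The function $k$ is the least gain compatible with $w$, in the following sense.

**Theorem 1.** *Consider (1) with any $C^1$ feedback, and let $w$ be a steering envelope. For almost every initial state from which the vehicle parks with $\omega=O(w(\rho))$,*

$$
\liminf_{t\to T}\frac{\exp(-\int_0^t g\,ds)}{A(\rho(t))}<\infty
\qquad\text{and}\qquad
\limsup_{t\to T}\frac{g}{k(\rho)}\ge1 . \tag{8}
$$

*Proof.* Near the end of such a trajectory, $\cos\gamma\ge1/2$, so $dt\le2|d\rho|$. Integrating $\dot\theta=\omega$ and $\dot y=\sin\theta$ backward from $T$ gives $\theta=O(W_1)$ and $y=O(W_2)$. Since $y=-\rho\sin\delta$ and $\delta\to0$, the trajectory eventually stays in

$$
F_M=\{|\theta|\le MW_1(\rho),\ \rho|\delta|\le MW_2(\rho)\}
$$

for some integer $M$. Set

$$
\psi_j=\frac{j}{A(\rho)}\,\mathbf 1_{F_M\cap\{\rho<1/j\}},\qquad\text{so that}\qquad \int\psi_j\,d\mathrm{vol}=4M^2 .
$$

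Because $|\dot\rho|\le1$, the trajectory spends time at least $1/j$ in $\{\rho<1/j\}$ when $j$ is large. If $J/A\to\infty$ along it, then $\int_0^T\psi_jJ\,dt\to\infty$. By (6), this occurs only on a null set for each integer $M$ and each integer bound on $T$. This proves the first claim.

Suppose next that $g\le(1-2\varepsilon)k$ near $T$ for some $\varepsilon\in(0,1/2)$. Since $\gamma\to0$, eventually

$$
g\le(1-\varepsilon)k\cos\gamma=-(1-\varepsilon)\frac{d}{dt}\ln A .
$$

Then $J\ge cA^{1-\varepsilon}$ for some $c>0$, so $J/A\to\infty$. The second claim therefore follows from the first. ∎

No assumption was made on the position gains $\partial\omega/\partial\delta$ and $\partial\omega/\partial\rho$. The next law attains both bounds in (8). Its analysis divides the errors by their intended sizes, as do the range-normalized coordinates of [14], [7].

**Theorem 2.** *Let $w$ be a steering envelope. Consider (1) with*

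$$
\omega=\frac{\sin^3\gamma}{\rho}-q\cos^3\gamma,\qquad q=k(\rho)(\delta-\tan\gamma)-2\lambda(\rho)^2\rho\,\delta . \tag{9}
$$

*This law parks half-globally. Let $a=\rho\delta/W_2$ and $b=(\delta-\tan\gamma)/W_1$, and let $N$ be the initial value of $\sqrt{a^2+(b-a)^2}$. On $[0,T)$,*

$$
|\delta|\le NW_1,\qquad |\tan\gamma|\le3NW_1,\qquad |\omega|\le8Nw,\qquad |g-k\cos\gamma|\le24Nw . \tag{10}
$$

*Moreover, $T\le\rho_0\sqrt{1+9N^2W_1(\rho_0)^2}$. As $t\to T$, the ratio $g/k$ tends to $1$, and $\exp(-\int_0^tg\,ds)/A$ tends to a finite positive limit.*

*Proof.* While $|\gamma|<\pi/2$, use $\rho$ as the independent variable, as in [6], and let primes denote $d/d\rho$. Equations (1) and (9) give

$$
\delta'=-\frac{\tan\gamma}{\rho},\qquad (\tan\gamma)'=-\frac{\tan\gamma}{\rho}-q .
$$

Thus $Y=\rho\delta$ satisfies $Y'=\delta-\tan\gamma$ and

$$
Y''=q=kY'-2\lambda^2Y . \tag{11}
$$

For $a=Y/W_2$ and $b=Y'/W_1$, this becomes

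$$
a'=\lambda(b-a),\qquad (b-a)'=-\lambda a .
$$

Hence $a^2+(b-a)^2=N^2$ is constant. In particular, $|a|\le N$, and $|b|$ and $|b-2a|$ are at most $\sqrt2N$.

Monotonicity of $w$ gives

$$
W_1\le\rho w,\qquad W_2\le\rho W_1,\qquad W_1^2=2\int_0^\rho wW_1\le2wW_2 . \tag{12}
$$

The first two bounds in (10) follow. So $\gamma$ stays away from $\pm\pi/2$, the solution continues to $\rho=0$, and it parks within the stated time.

Next, $q=wb+(W_1^2/W_2)(b-2a)$, so $|q|\le5Nw$ by (12). This gives $|\omega|\le|\tan\gamma|/\rho+|q|\le8Nw$. Differentiating (9),

$$
g=k\cos\gamma+\frac{3\sin^2\gamma\cos\gamma}{\rho}+3q\cos^2\gamma\sin\gamma ,
$$

which gives the last bound in (10). The two limits follow because $k\ge1/\rho$, the difference $g-k\cos\gamma$ is bounded, and $k\cos\gamma=-\frac{d}{dt}\ln A$. ∎

For $w=\rho^n$ with $n\ge0$, the least gain is

$$
k=\frac{3+2n}{\rho}. \tag{13}
$$

The law of [6, Thm. 1] with parameters $c_1=c_2=1+n>1$ has $\omega=O(\rho^n)$ and $\rho g\to1+c_1+c_2=3+2n$. No $C^1$ feedback, linear or not, achieves this decay with a smaller asymptotic gain on a set of positive volume.

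For $w=e^{-\beta/\rho}$, one finds $k\sim2\beta/\rho^2$. The inverse-square gain of [6, Thm. 2] is thus necessary for exponential decay of this kind. It is not necessary for smoothness. Call an arrival *smooth* if $\omega$ and all its time derivatives tend to zero as $t\to T$, so that switching the steering off at $T$ leaves a $C^\infty$ signal.

**Theorem 3.** *Consider (1).*

*(i) Under any $C^1$ feedback, almost every initial state that parks with smooth arrival has $\limsup_{t\to T}\rho g=\infty$.*

*(ii) Let $h(\rho)\to\infty$ as $\rho\to0$, however slowly. There is a $C^\infty$ feedback that parks half-globally with smooth arrival and satisfies, near the end of each trajectory,*

$$
\left|\frac{\partial\omega}{\partial\gamma}\right|+\left|\frac{\partial\omega}{\partial\delta}\right|\le\frac{h(\rho)}{\rho}. \tag{14}
$$

*Proof.* Smooth arrival implies $\omega=O((T-t)^n)=O(\rho^n)$ for every integer $n$. Part (i) follows from Theorem 1 and (13).

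For (ii), put $\ell=\ln(1/\rho)$ and take $m$ from Lemma 2 with $G(\ell)=h(e^{-\ell})^{1/4}$ for large $\ell$. Use (9) with the envelope

$$
w(\rho)=\exp\Big(-\int_0^\ell m\Big),
$$

which is $O(\rho^n)$ for every $n$. For large $\ell$ we have $m'\le1$, and so

$$
W_1(\rho)\ge\int_0^1w(\rho e^{-s})\rho e^{-s}\,ds\ge\rho w(\rho)\int_0^1e^{-(m(\ell)+2)s}\,ds\ge\frac{\rho w(\rho)}{2(m(\ell)+2)} .
$$

By (12), $\lambda\le2w/W_1$, so $k$ and $\lambda$ are $O(m/\rho)$. By (9) and (10), the left side of (14) is $O(m^2/\rho)=O(\sqrt h/\rho)$. This proves (14).

Consider the algebra generated by $1/\rho$, $w/W_1$, $\lambda$, and the functions $m^{(i)}(\ell)$, $i\ge0$. Each of its elements is bounded by a power of $1/\rho$ near zero. It is closed under $d/d\rho$, since

$$
\Big(\frac w{W_1}\Big)'=\frac m\rho\,\frac w{W_1}-\Big(\frac w{W_1}\Big)^2,\qquad \lambda'=\lambda\frac{w}{W_1}-\lambda^2 .
$$

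By (11), every derivative of $Y$ is a combination of $Y$ and $Y'$ with coefficients in this algebra. Every derivative of $Y$ is therefore $O(\rho^n)$ for all $n$. The same holds for the $\rho$-derivatives of $\tan\gamma=Y/\rho-Y'$, of $q=Y''$, and hence of $\omega$. Since $d/dt=-\cos\gamma\,d/d\rho$, the arrival is smooth. ∎

## IV. Limits Under Steering Lag

With the lag (3), the feedback no longer enters the divergence of the closed loop. We consider in turn the accuracy possible with bounded turn rate, the cost of exact parking, and a law that pays no more than this cost.

### A. Accuracy with bounded turn rate

In the simulations of [6], the vehicle is stopped on a small circle around the target. For $r,\Omega,\bar T>0$ and $0\le\eta\le1$, let $E(r,\eta,\Omega,\bar T)$ be the set of initial states with $\rho_0\ge2r$ whose trajectories first reach $\rho=r$ at a time $t_*\le\bar T$, with

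$$
|\theta(t_*)|\le\eta,\qquad|\gamma(t_*)|\le\pi/2,\qquad|\omega|\le\Omega\ \text{ on }[0,t_*].
$$

The condition on $\gamma$ only selects a branch of the angle, since $\cos\gamma\ge0$ at first contact.

**Theorem 4.** *Consider (1), (3) with any locally Lipschitz $u$. Then*

$$
\mathrm{vol}\,E(r,\eta,\Omega,\bar T)\le48\,\tau\Omega\;r(\eta+\Omega r)\,e^{\bar T/\tau}. \tag{15}
$$

*The initial states that reach $\rho=0$ in finite time with bounded $\omega$, at any final heading, form a null set.*

*Proof.* A trajectory from $E$ has $t_*\ge r$. On $[t_*-r,t_*]$ we have $r\le\rho\le2r$, hence $|\dot\delta|\le1/r$. Also $|\delta(t_*)|\le1+\pi/2$. During this interval the state therefore lies in

$$
B=\{r\le\rho\le2r,\ |\delta|\le4,\ |\theta|\le\eta+\Omega r,\ |\omega|\le\Omega\},
$$

whose volume is $48\,\Omega r^2(\eta+\Omega r)$. Applying (5) to $\mathbf 1_B$ gives

$$
r\,\mathrm{vol}\,E\le\int_0^{\bar T}e^{t/\tau}\,\mathrm{vol}\,B\;dt\le\tau e^{\bar T/\tau}\,\mathrm{vol}\,B ,
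$$

which is (15).

If $\rho\to0$ in finite time with bounded $\omega$, then $\theta$ converges and (4) applies. Shift $\gamma$ by a multiple of $2\pi$ and $\delta$ by an integer so that $\gamma\to0$ and $|\theta_T|\le1/2$. These shifts preserve volume and the form of (1), (3). The initial state then lies in $E(r,1,\Omega,\bar T)$ for some integers $\Omega,\bar T$ and all small $r$. For each of the countably many choices of shifts and integers, (15) tends to zero with $r$. ∎

The theorem covers all the constant-speed laws of [6], [8], with or without saturation of the command. Starting the actuator at a fixed value $\omega_0$ does not help. The slice $\{\omega=\omega_0\}$ is transverse to the flow wherever $u\ne\omega_0$, and the null set above is forward invariant. By a flow-box argument, it contains almost no pose in that part of the slice.

For a fixed turn-rate bound, a fixed volume of initial states, and $r\le\eta$, inequality (15) says that $r\eta\ge c\,e^{-\bar T/\tau}$. The exponent can be divided between position and heading in any proportion that makes position at least as accurate.

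**Theorem 5.** *Let $\tau,\Omega>0$ and $0<\alpha\le1/2$. There are a smooth feedback $u$, depending on $\tau$ and defined near the approach axis, and positive constants $\varepsilon,L_0,C_1,C_2,C_3$ with the following property. For all $L\ge L_0$, the set*

$$
E\big(C_1e^{-(1-\alpha)L/\tau},\ C_2e^{-\alpha L/\tau},\ \Omega,\ L+C_3\big)
$$

*contains the cube of half-width $\varepsilon$ centered at $(x,y,\theta,\omega)=(-L,0,0,0)$. Along these trajectories also $|u|\le\Omega$.*

*Proof.* We work in Cartesian coordinates, with $y,\theta,\omega$ small.

*Coasting trajectories.* For $u=0$, consider the trajectory that passes through $x=y=0$ with turn rate $a$ and heading $b$. At $x=-s$, to first order in $(a,b)$,

$$
y=aP(s)-bs,\qquad\theta=b-aP'(s),\qquad P(s)=\tau^2(e^{s/\tau}-1)-\tau s .
$$

For $s>0$ we have $P>0$ and $sP'-P>0$. By the inverse function theorem, over $-3\le x\le-1$ these trajectories fill a smooth graph $\omega=\varphi_1(x,y,\theta)$. Those with $b=0$ fill the part of this graph given by a smooth equation $\theta=\vartheta_1(x,y)$. Both functions vanish when $y=\theta=0$.

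*The feedback.* Let $\chi(x)$ be smooth, equal to $0$ for $x\le-5/2$ and to $1$ for $x\ge-3/2$. For $x\le-1$, define

$$
\vartheta=\chi\vartheta_1,\qquad\tilde\varphi=\chi\varphi_1-(1-\chi)\frac{\alpha}{\tau}\theta,
$$

$$
\varphi=\tilde\varphi(x,y,\theta)-\tilde\varphi(x,y,\vartheta)+\vartheta_x\cos\vartheta+\vartheta_y\sin\vartheta,
$$

$$
u=\varphi+\tau(\varphi_x\cos\theta+\varphi_y\sin\theta+\varphi_\theta\varphi)-\beta(1-\chi)(\theta-\vartheta).
$$

Here $\beta=0$ if $\alpha<1/2$, and $\beta=1/\tau$ if $\alpha=1/2$. For $-3/2\le x\le-1$, invariance of the coasting graphs gives $\varphi=\varphi_1$ and $u=0$. We may therefore extend $u$ smoothly by zero to $x\ge-1$.

For $x\le-1$, the error $\xi=\omega-\varphi$ obeys

$$
\tau\dot\xi=-(1+\tau\varphi_\theta)\xi-\beta(1-\chi)(\theta-\vartheta),
$$

and $\frac d{dt}(\theta-\vartheta)$ vanishes when $\xi=0$ and $\theta=\vartheta$. So $\{\xi=0,\ \theta=\vartheta\}$ is invariant, and $\{\xi=0\}$ is invariant when $\beta=0$.

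Let $\Pi$ be the transit map from $x=-3$ to $x=0$. It is smooth near $(y,\theta,\omega)=0$. By the invariance just shown:

- $\Pi$ maps the line $\theta=\omega=0$ into $\{y=\theta=0\}$;
- if $\alpha<1/2$, $\Pi$ maps the plane $\omega=-\alpha\theta/\tau$ into $\{y=0\}$.

*The long approach.* For $x\le-3$, the command is $u=-(\alpha(1-\alpha)/\tau+\beta)\theta$, so $(\theta,\omega)$ obeys a linear system. Its eigenvalues are $-\alpha/\tau$ and $-(1-\alpha)/\tau$ if $\alpha<1/2$, and $(-\frac12\pm i)/\tau$ if $\alpha=1/2$. Uniformly in $L$,

$$
|\theta|+|\omega|=O(\varepsilon e^{-\alpha t/\tau}),\qquad y=O(\varepsilon),
$$

and $x=-3$ is reached at time $L+O(1)$. If $\alpha<1/2$, then also $\xi(t)=\xi(0)e^{-(1-\alpha)t/\tau}$.

Choose $\varepsilon$ so small that $\Pi$ applies, $\dot x\ge1/2$, and $|\omega|,|u|\le\Omega$ throughout. Since $\Pi$ is Lipschitz, at $x=0$ we have

$$
|\theta|\le Ce^{-\alpha L/\tau},\qquad|y|\le Ce^{-(1-\alpha)L/\tau}.
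$$

For $\alpha=1/2$, both bounds follow from the distance to the line.

The circle of radius $r=2Ce^{-(1-\alpha)L/\tau}$ is thus first reached while $x<0$, at most $2r$ time units before $x=0$. At that time $|\theta|\le Ce^{-\alpha L/\tau}+2\Omega r$. Also $|\gamma|<\pi$ and $\cos\gamma\ge0$ there, so $|\gamma|\le\pi/2$. Taking $L_0$ large completes the proof. ∎

In particular, for $\alpha=1/2$, the best common tolerance on position and heading has order $e^{-\bar T/(2\tau)}$.

### B. The cost of exact parking

Theorem 4 leaves open exact parking with unbounded turn rate. Such a motion must oscillate without end.

**Theorem 6.** *Consider (1), (3) with any locally Lipschitz $u$. For almost every initial state from which the vehicle parks,*

$$
\limsup_{t\to T}\frac{\int_0^t|\omega|\,ds}{\ln(1/\rho(t))}=\infty . \tag{16}
$$

*On these trajectories $\omega$ changes sign infinitely often, and*

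$$
\limsup_{t\to T}\rho|\omega|=\limsup_{t\to T}\rho^2|u|=\infty . \tag{17}
$$

*Proof.* Fix positive integers $M$ and $\bar T$. Let $E$ be the set of initial states that park with $T\le\bar T$ and satisfy $\int_0^t|\omega|\,ds\le M\ln(1/\rho(t))$ for $t$ near $T$. For $\eta>0$, set

$$
\psi_j=\frac1{j\rho}\,\mathbf 1\{e^{-j}\le\rho\le1,\ |\delta|\le\eta,\ |\theta|\le\eta,\ \rho|\omega|\le2M\}.
$$

Then $\int\psi_j\,d\mathrm{vol}=16M\eta^2$.

On a trajectory from $E$, choose a time $t'$ after which $\rho\le1$ is decreasing and $|\delta|,|\theta|\le\eta$. For large $j$, let $t_j>t'$ be the time at which $\rho=e^{-j}$. Then

$$
\int_{t'}^{t_j}\frac{dt}{\rho}\ge j-O(1).
$$

The times at which $\rho|\omega|>2M$ contribute at most $\frac1{2M}\int_0^{t_j}|\omega|\,dt\le j/2$ to this integral. Hence $\liminf_j\int_0^T\psi_j\,dt\ge1/2$, and (6) gives

$$
\tfrac12e^{-\bar T/\tau}\,\mathrm{vol}\,E\le16M\eta^2\bar T .
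$$

The set $E$ does not depend on $\eta$, so it is null. This proves (16).

If $\omega$ had a fixed sign near $T$, convergence of $\theta$ would make $\int_0^T|\omega|\,dt$ finite. If $\omega=O(1/\rho)$, then $\int_0^t|\omega|\,ds=O(\ln(1/\rho))$, because $dt\le2|d\rho|$ near $T$. Both contradict (16). Finally, $u=O(1/\rho^2)$ and (3) imply $\omega=O(1/\rho)$. ∎

### C. Exact parking for every unknown lag

The orders in (17) cannot be raised by any unbounded factor, even if the lag is unknown.

Let $\chi(S)$ be smooth, even, and nondecreasing in $|S|$, with $\chi=0$ for $|S|\le1/2$ and $\chi=1$ for $|S|\ge3/4$. For $|S|<1$, define

$$
f(S)=\Big(1+\frac{\chi(S)}{1-S^2}\Big)\frac{S}{\sqrt{1-S^2}} .
$$

Thus $f(\sin\gamma)=\tan\gamma$ for small $\gamma$, and $f$ acts as a barrier at $\gamma=\pm\pi/2$. The bracket in the following law is a variant of the backstepping variable $\tan\gamma+c_1\delta$ of [6], with $\delta$ saturated as in [15].

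**Theorem 7.** *Let $h(\rho)\to\infty$ as $\rho\to0$, however slowly. Take $m$ from Lemma 2 with $G(\ell)=\ln h(e^{-\ell})$ for large $\ell$. With $\ell=\ln(1/\rho)$, $K=e^{m(\ell)}$, and $\nu=m'(\ell)$, let*

$$
u=\frac{\sin\gamma}{\rho}+\frac{K\cos\gamma}{\rho^2}\Big[f(\sin\gamma)+\frac\nu8\tanh\delta\Big]. \tag{18}
$$

*For every $\tau>0$ and all $\rho_0>0$, $\delta_0\in\mathbb R$, $|\gamma_0|<\pi/2$, and $\omega_0\in\mathbb R$, the solution of (1), (3), (18) parks with strictly decreasing $\rho$, and*

$$
\rho|\omega|+\rho^2|u|=o(h(\rho))\qquad\text{as }t\to T. \tag{19}
$$

*Proof.* While $|\gamma|<\pi/2$, use $\ell$ as the independent variable, and let primes denote $d/d\ell=(\rho/\cos\gamma)\,d/dt$. Put

$$
S=\sin\gamma,\qquad p=S-\rho\omega,\qquad\mu=\frac\tau K,\qquad d=\frac{\rho}{K\cos\gamma}.
$$

Then $\mu'=-\nu\mu$, and the closed loop is

$$
\delta'=\tan\gamma,\qquad S'=p,\qquad\mu p'=\mu S-d\,p-f(S)-\frac\nu8\tanh\delta . \tag{20}
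$$

*An energy estimate.* Let $\Phi(S)=\int_0^Sf$. Since $f$ is odd and increasing,

$$
\frac{S^2}2\le\Phi\le Sf,\qquad S\tan\gamma\le Sf,\qquad\frac1{\cos\gamma}\le\Phi+2 . \tag{21}
$$

For the last inequality, note that $1/\cos\gamma\le4/\sqrt7<2$ when $|S|\le3/4$. For larger $|S|$, integrate $f(s)\ge s(1-s^2)^{-3/2}$ from $3/4$ to $|S|$.

Define

$$
H=\frac{\mu p^2}2+\Phi,\qquad V=H-\frac{\mu S^2}2+\frac\nu8S\tanh\delta+\frac\nu4\mu pS .
$$

Differentiation along (20) gives

$$
V'=-\frac\nu4\mu p^2-\frac\nu4Sf+\frac\nu8S\tan\gamma\,\operatorname{sech}^2\delta-d\,p^2-\frac\nu4d\,pS+R, \tag{22}
$$

where

$$
R=\frac34\nu\mu S^2+\Big(\frac{\nu'}8-\frac{\nu^2}{32}\Big)S\tanh\delta+\frac{\nu'-\nu^2}4\mu pS .
$$

We also have

$$
-d\,p^2-\frac\nu4d\,pS\le\frac{\rho\nu^2}{64K}S\tan\gamma,\qquad|\mu pS|\le\sqrt{2\mu H}. \tag{23}
$$

*Existence.* On a compact $\ell$-interval, (21)–(23) give $V'\le C(1+H)$ and $H\le2V+C$ for some constant $C$. By Grönwall's inequality, $H$ is bounded there. Hence $p$, $1/\cos\gamma$, and $\delta$ are bounded there too. The solution exists for all $\ell\ge\ln(1/\rho_0)$ and keeps $|\gamma|<\pi/2$.

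*Convergence of $\gamma$.* As $\ell\to\infty$, the quantities $\rho$, $\mu$, $\nu$, and $\nu'/\nu$ tend to zero. Therefore

$$
|R|\le\nu\,o(1)(1+H),\qquad|V-H|\le o(1)(1+H),
$$

where $o(1)$ does not depend on the state. For large $\ell$, (21)–(23) yield

$$
V'\le-\frac\nu{10}H+\nu\,o(1)(1+H)\le-\frac\nu{20}V+\nu\,o(1).
$$

Since $\int^\infty\nu\,d\ell=\infty$, we obtain $\limsup V\le0$, and hence $H\to0$. Thus $\gamma\to0$ and $p=o(\sqrt K)$.

It follows that $T=\int(\rho/\cos\gamma)\,d\ell$ is finite, that $\rho\omega=S-p=o(\sqrt K)$, and that $\rho^2u=o(K)$. Since $1\le K\le h$ near the target, (19) holds.

*Convergence of $\delta$.* For large $\ell$ we have $f(S)=\tan\gamma$. Put $X=1-\mu\cos\gamma$ and $Z=\mu p$, so that $X\to1$ and $Z\to0$. By (20),

$$
X'=Z\tan\gamma+\nu\mu\cos\gamma,\qquad Z'=-X\tan\gamma-\nu Z-d\,p-\frac\nu8\tanh\delta .
$$

In the derivative of $\Delta=\delta+\arctan(Z/X)$, the terms in $\tan\gamma$ cancel exactly:

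$$
\Delta'=-\frac{X\big(\nu Z+d\,p+\frac\nu8\tanh\delta\big)+\nu\mu Z\cos\gamma}{X^2+Z^2}.
$$

Here $d\,p=O(e^{-\ell})$, which is $o(\nu)$ because $(\ln\nu)'\to0$. Also $\Delta-\delta\to0$. Hence

$$
\Delta'=-\frac\nu8\big(\tanh\Delta+o(1)\big).
$$

For each $\varepsilon>0$ and all large $\ell$, the quantity $|\Delta|$ decreases at rate at least $(\nu/16)\tanh\varepsilon$ whenever $|\Delta|\ge\varepsilon$. Since $\int^\infty\nu\,d\ell=\infty$, we conclude that $\Delta\to0$, and so $\delta\to0$. ∎

## V. Interpretation of the Bounds in Terms of Volume

The results have a common explanation, which is informal and was not used in the proofs. At distance $\rho$, trajectories that park within the envelope $w$ cross a window of width about $W_2$ in lateral position and $W_1$ in heading. Its area is about $A$. Position gains only shear the bundle of trajectories, so the heading gain alone must shrink it, at the rate $A'/A$. For bounded steering the widths are $\rho^2$ and $\rho$, which accounts for the constant $3=2+1$.

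With lag, no gain shrinks the bundle. The product of its widths in position, heading, and turn rate is at least of order $e^{-t/\tau}$. If the turn rate is bounded, the other two widths must share this factor, as in Theorem 5. If the position width is $o(\rho)$ and the heading width is $o(1)$, as parking requires, the turn-rate width must exceed the order $1/\rho$.

The law (18) realizes this exchange. By (20), the line-of-sight angle is an oscillator of slowly growing stiffness, whose amplitude falls while its velocity rises. This law shows that Theorem 6 is sharp and is not proposed for implementation.

## VI. Conclusion

Among $C^1$ pose feedbacks, the least heading gain for deadbeat parking within a steering envelope $w$ is $(\ln W_1W_2)'$, and it is attained half-globally. Under a first-order lag, locally Lipschitz pose feedback with bounded turn rate almost never arrives exactly, and the best product of its tolerances has order $e^{-T/\tau}$. Exact parking returns once the command may exceed the order $1/\rho^2$ by an arbitrarily slowly growing factor.

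The lag bounds do not cover discontinuous feedback, laws with memory, or laws that feed back the measured turn rate. They show that exact parking with bounded turn rate, from a set of positive volume, requires leaving the class of locally Lipschitz pose feedbacks.

## References

[1] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[2] M. Aicardi, G. Casalino, A. Bicchi, and A. Balestrino, "Closed loop steering of unicycle like vehicles via Lyapunov techniques," *IEEE Robotics & Automation Magazine*, vol. 2, no. 1, pp. 27–35, 1995.

[3] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[4] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *American Journal of Mathematics*, vol. 79, no. 3, pp. 497–516, 1957.

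[5] P. Gurfil, M. Jodorkovsky, and M. Guelman, "Neoclassical guidance for homing missiles," *Journal of Guidance, Control, and Dynamics*, vol. 24, no. 3, 2001.

[6] M. Krstić, K. H. Kim, and V. Todorovski, "Half-global deadbeat parking for Dubins vehicle," arXiv:2509.25571, 2025.

[7] M. Krstić and K. Y. Pettersen, "Control of underactuated surface vessels—Part II: Underway docking," arXiv:2611.28622, 2026.

[8] M. Krstić, V. Todorovski, K. H. Kim, and A. Astolfi, "Integrator forwarding design for unicycles with constant and actuated velocity in polar coordinates," arXiv:2509.25579, 2025.

[9] Y.-I. Lee, S.-H. Kim, J.-I. Lee, and M.-J. Tahk, "Analytic solutions of generalized impact-angle-control guidance law for first-order lag system," *Journal of Guidance, Control, and Dynamics*, vol. 36, no. 1, 2013.

[10] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Systems & Control Letters*, vol. 51, 2004.

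[11] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems & Control Letters*, vol. 42, no. 3, pp. 161–168, 2001.

[12] C.-K. Ryoo, H. Cho, and M.-J. Tahk, "Optimal guidance laws with terminal impact angle constraint," *Journal of Guidance, Control, and Dynamics*, vol. 28, no. 4, pp. 724–732, 2005.

[13] D. G. Saari, "Improbability of collisions in Newtonian gravitational systems," *Transactions of the American Mathematical Society*, vol. 162, pp. 267–271, 1971.

[14] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Global exponential stabilization of the kinematic bicycle model of a car in polar coordinates," arXiv:2607.26442, 2026.

[15] B. Wang and M. Krstić, "Nonholonomic directional pursuit and evasion: Global feedbacks," arXiv:2606.21742, 2026.

[16] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.

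## Appendix

*Proof of Lemma 1.* Without lag, the field $(\cos\theta,\sin\theta,\omega)$ has divergence $\partial\omega/\partial\theta=-g$. With lag, the field $(\cos\theta,\sin\theta,\omega,(u-\omega)/\tau)$ has divergence $-1/\tau$. For a $C^1$ feedback, the time-$t$ map is a diffeomorphism of the open set $\{T>t\}$ onto its image. Its Jacobian with respect to volume is $J(t)$, by Liouville's formula. A change of variables gives (5).

Now let $u$ be locally Lipschitz, and let $Q\subset\{T>t\}$ be compact. Approximate $u$ uniformly by smooth functions near the trajectories from $Q$ up to time $t$. By Grönwall's inequality, the corresponding time-$t$ maps are eventually defined on $Q$ and converge uniformly there. Every open neighborhood of the true image of $Q$ therefore has volume at least $e^{-t/\tau}\,\mathrm{vol}\,Q$, and so does the image itself. Regularity of the measure gives (5) for indicator functions, and hence for all $\psi$.

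To obtain (6), integrate (5) over $t\in[0,\bar T]$ and apply Tonelli's theorem and Fatou's lemma. ∎

*Proof of Lemma 2.* Choose $1\le\ell_1<\ell_2<\cdots\to\infty$ with $G\ge j+1$ on $[\ell_j,\infty)$, and put $a_j=2^j\ell_j$. For $\ell\ge0$, let

$$
m_0(\ell)=\sum_{j\ge1}\frac{\ell}{\ell+a_j}.
$$

Then $m_0\to\infty$. If $\ell_i\le\ell<\ell_{i+1}$, then $m_0\le i+\sum_{j>i}2^{-j}\le G(\ell)$.

The derivative $m_0'=\sum_ja_j/(\ell+a_j)^2$ is positive and tends to zero by dominated convergence. Termwise differentiation gives $|m_0''|\le2m_0'/\ell$, and $|m_0^{(i)}|\le i!\sum_j1/a_j$ for $i\ge1$. To obtain $m$, multiply $m_0$ by a smooth nondecreasing cutoff that equals $0$ for $\ell\le0$ and $1$ for $\ell\ge1$. ∎
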